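# A NECESSARY AND SUFFICIENT CONDITION FOR FINITE SAMPLE VALIDITY WITH UNIFORM LARGE SAMPLE EFFICIENCY

Claude

*Autonomous unpublished manuscript*

Given an i.i.d. sample from a law in an arbitrary model, we ask when a real parameter has a confidence interval that is conservative for every law and sample size and is also efficient. Efficiency means first order agreement with the normal theory interval, uniformly over a target set of laws, which may be a single law. On that set, the parameter is assumed bounded and the influence functions uniformly nondegenerate and uniformly square integrable. Consider testing between parameter values $\delta$ apart, with small perturbations of the target laws admitted at their linearized values. Let $\rho(\delta)$ be the largest attainable excess of power over size, per observation used. We prove that a conservative and efficient one-sided bound exists, at any given level, if and only if $\rho(\delta)/\delta^2\to\infty$. Two-sided intervals exist at all levels if and only if this holds in both directions. A two-sided interval at a single level $1-\alpha\ge 5/6$ forces the ratio to be at least of order $\log(1/\alpha)$, and this order is sharp. Sufficiency is an existence result, obtained by averaging very weak tests over subsamples.

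*AMS subject classifications.* Primary 62G15; secondary 62G20.

*Key words and phrases.* Confidence intervals, efficiency, finite sample validity, subsampling.

## 1. Introduction.

Let $X_1,\dots,X_n$ be i.i.d. with a law $G$ in a model $\mathbf P$, and let $\theta(G)$ be a real parameter. An interval $I_n$ is *conservative* at level $1-\alpha$ if

$$\Pr\nolimits_G\{\theta(G)\in I_n\}\ge 1-\alpha\qquad\text{for all } G\in\mathbf P \text{ and all } n.$$

For the mean of an unrestricted distribution, Bahadur and Savage (1956) showed that such intervals are useless. For the mean of a distribution on $[0,1]$, Romano and Wolf (2000) showed that they can agree to first order with the normal theory interval. They suggested that much the same should hold for other parameters.

Several further constructions are now known. For a bounded mean, see Austern and Mackey (2022), Ming, Ramdas, Shen, Wang and Waudby-Smith (2026), Martinez-Taboada and Ramdas (2026) and Orabona (2026). Derumigny, Girard and Guyonvarch (2025) treat means and regression coefficients under moment bounds. Ramdas and Martinez-Taboada (2026) treat the mean under a bound on any moment above the second. Each of these results gives sufficient conditions for a particular problem.

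The general characterizations known to us answer other questions. Kuchibhotla, Balakrishnan and Wasserman (2022) characterize when nontrivial uniformly valid intervals exist, without regard to length. Donoho and Liu (1991) and Polyanskiy and Wu (2019) relate rates of estimation to testing, up to constant factors. Klaassen (1987) characterizes efficient estimation, with no requirement on coverage.

The problem treated here is to decide, for any model and parameter, whether conservativeness and efficiency are compatible. Efficiency is required uniformly on a target set $\mathbf Q\subset\mathbf P$ on which $\theta$ is bounded and the influence functions are uniformly nondegenerate and uniformly square integrable.

The answer is simplest when the model contains all small perturbations of the target laws and $\theta$ is uniformly differentiable along them. Test $\theta\le t$, over the whole model, against laws near $\mathbf Q$ with $\theta\ge t+\delta$. Divide power minus size by the number of observations used, and let $\rho(\delta)$ be the best value of this ratio for the worst $t$. Then a conservative and efficient lower bound exists exactly when

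$$\rho(\delta)/\delta^2\to\infty\qquad\text{as }\delta\to0.\tag{1.1}$$

In other models the same criterion holds once the missing perturbations are added to the testing problem.

Condition (1.1) appears far weaker than efficiency. With $m$ observations and $m\delta^2$ small, an efficient test has power exceeding its size by a multiple of $m^{1/2}\delta$. Condition (1.1) asks only for a large multiple of the square of this quantity. It involves no sharp constant, limit law or variance estimate.

Section 2 states the results. Necessity is proved in Section 3 and sufficiency in Section 4. Section 5 gives examples, and Section 6 lists some remaining questions.

## 2. A criterion for efficiency.

The sample space is an arbitrary measurable space, and confidence limits are measurable functions of the sample with values in $[-\infty,\infty]$. Fix a nonempty set $\mathbf Q\subset\mathbf P$. With each $P\in\mathbf Q$ is given an influence function $\psi_P$, having mean zero and variance $\sigma^2(P)$ under $P$. We assume throughout:

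**(A)** On $\mathbf Q$, the parameter $\theta$ is bounded, $0<\sigma_-\le\sigma(P)\le\sigma_+<\infty$, and
$$\sup_{P\in\mathbf Q}E_P\big[\psi_P^2\,1\{|\psi_P|>c\}\big]\to0\qquad\text{as }c\to\infty.$$

For a single law, (A) just says that $0<\sigma(P)<\infty$.

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(P)$. Let $z_p=\Phi^{-1}(p)$ and $Z_n=n^{-1/2}\sum_{i\le n}\psi_P(X_i)/\sigma(P)$. A lower bound $L_n$ of level $1-\alpha$ is *efficient on* $\mathbf Q$ if

$$n^{1/2}(L_n-\theta(P))=\sigma(P)(Z_n-z_{1-\alpha})+o_P(1)\tag{2.1}$$

uniformly in $P\in\mathbf Q$. An interval is efficient on $\mathbf Q$ if its endpoints have the same expansion with $Z_n\pm z_{1-\alpha/2}$. The name is appropriate when $\psi_P$ is the efficient influence function, although the two theorems below hold for any choice.

For $P\in\mathbf Q$ and measurable $h$ with $E_Ph=0$ and $|h|\le1/2$, define a *local law* and its *linearized value* by

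$$dP_h=(1+h)\,dP,\qquad \theta_h=\theta(P)+\langle\psi_P,h\rangle .$$

Given a real $t$ and positive $\delta$ and $R$, consider the following hypotheses, in which $P$ ranges over $\mathbf Q$.

- The null consists of all $G\in\mathbf P$ with $\theta(G)\le t$, together with all $P_h$ with $\|h\|\le R\delta$ and $\theta_h\le t$.
- The alternative consists of all $P_h$ with $\|h\|\le R\delta$ and $\theta_h\ge t+\delta$.

A *test of order* $m$ is a measurable function $\phi$ of $m$ observations with values in $[0,1]$. Its size is the supremum of $E\phi$ over the null, or 0 if the null is empty. Its power is the infimum over the alternative, or 1 if that is empty. Its *advantage* is power minus size. Set

$$\rho_R(\delta)=\inf_t\ \sup_{m,\phi}\frac{\text{advantage of }\phi}{m},\qquad 
\kappa(\theta)=\inf_{R>0}\ \liminf_{\delta\to0}\frac{\rho_R(\delta)}{\delta^2}.\tag{2.2}$$

The precise form of (1.1) is $\kappa(\theta)=\infty$. Define $\kappa(-\theta)$ in the same way, using $-\psi_P$.

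**THEOREM 2.1.** *Assume* (A) *and fix any $\alpha\in(0,1)$. There is a conservative level $1-\alpha$ lower bound that is efficient on $\mathbf Q$ if and only if $\kappa(\theta)=\infty$.*

A two-sided interval need not control its two tails separately, so it requires its own statement.

**THEOREM 2.2.** *Assume* (A), *and let $\kappa=\min\{\kappa(\theta),\kappa(-\theta)\}$.*

(i) *If $\kappa=\infty$, then for every $\alpha\in(0,1)$ there is a conservative level $1-\alpha$ interval that is efficient on $\mathbf Q$.*

(ii) *If such an interval exists for some $\alpha\le1/6$, then*
$$\kappa\ge \frac{z_{1-\alpha/2}^2}{180\,\sigma_+^2}.\tag{2.3}$$

*Thus such intervals exist at every level when $\kappa=\infty$, and at no sufficiently high level when $\kappa<\infty$.*

REMARK 2.1. Let $d(G,P)=\sup_B|G(B)-P(B)|$. For two dominated sets of laws, the supremum of power minus size equals the $d$-distance between their convex hulls. This is a theorem of Le Cam, given in Kraft (1955). In a dominated model, Theorem 2.1 therefore identifies the only possible obstruction. There must be constants $C,R$ and hypotheses as above, with $\delta$ arbitrarily small, such that for every $m$ some mixtures of their $m$-fold products are within distance $Cm\delta^2$.

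REMARK 2.2. Fully nonparametric problems commonly satisfy the following condition.

**(N)** All local laws with $\|h\|$ below some fixed positive number belong to $\mathbf P$, and $\sup\{|\theta(P_h)-\theta_h|: P\in\mathbf Q,\ \|h\|\le c\}=o(c)$ as $c\to0$.

Under (N), we may take the null to be simply $\{G\in\mathbf P:\theta(G)\le t\}$ and replace $\theta_h$ by $\theta(P_h)$ in the alternative. Passing between the two versions moves the thresholds by $o(\delta)$ for each $R$, so $\kappa(\theta)$ is unchanged. The influence function then disappears from the criterion.

Romano and Wolf define efficiency by length alone, and deduce the centering in the case of the mean. Under (N), our negative conclusion also applies to that weaker definition. The following is proved in the Appendix.

**PROPOSITION 2.1.** *Assume* (A) *and* (N). *Suppose a conservative level $1-\alpha$ interval has half-length at most $n^{-1/2}(z_{1-\alpha/2}\sigma(P)+o_P(1))$, uniformly on $\mathbf Q$. Then its midpoint is $\theta(P)+n^{-1/2}(\sigma(P)Z_n+o_P(1))$, uniformly on $\mathbf Q$. If $\alpha\le1/6$, then* (2.3) *holds.*

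REMARK 2.3. Suppose each of $\mathbf Q_1\subset\mathbf Q_2\subset\cdots$ satisfies (A) and has $\kappa=\infty$. Use the interval for $\mathbf Q_k$, with $k$ growing slowly enough in $n$. This gives one conservative interval that is efficient at every law in the union.

## 3. Necessity of the criterion.

We begin with the behavior of $Z_n$ under local laws.

**LEMMA 3.1.** *Let $P\in\mathbf Q$ and $h$ vary with $n$, with $n\|h\|^2$ bounded. Events concerning $n$ observations whose probability tends to zero under $P$ also have probability tending to zero under $P_h$. Under $P_h$, the variable $Z_n-n^{1/2}(\theta_h-\theta(P))/\sigma(P)$ is asymptotically standard normal.*

PROOF. The likelihood ratio has second moment $(1+\|h\|^2)^n$, which is bounded. This gives the first assertion. Under $P_h$, the function $\psi_P$ has mean $\theta_h-\theta(P)\to0$, and its square is uniformly integrable because $1+h\le3/2$. Also $E_P[\psi_P^2h]\to0$ by (A). Lindeberg's theorem completes the proof. □

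PROOF OF NECESSITY IN THEOREM 2.1. Fix $\varepsilon$ and $R$. Take $m=\lceil\varepsilon^2/\delta^2\rceil$ and $\phi=1\{L_m>t\}$. By (2.1) and Lemma 3.1, $m^{1/2}(L_m-\theta_h)/\sigma(P)$ tends in law to $N(-z_{1-\alpha},1)$, uniformly over local laws with $\|h\|\le R\delta$. Together with conservativeness, this bounds the size by $\alpha+o(1)$. The power is at least $\Phi(\varepsilon/\sigma_+-z_{1-\alpha})-o(1)$. Both bounds are uniform in $t$, so

$$\kappa(\theta)\ge\varepsilon^{-2}\{\Phi(\varepsilon/\sigma_+-z_{1-\alpha})-\alpha\}.$$

The right side tends to infinity as $\varepsilon\to0$. □

We next recall the decomposition of Hoeffding (1948). Let $\phi$ be a test of order $m$ with mean $p$ under some law. Let $\bar\phi$ be its average over permutations of its arguments, and define its *projection*

$$g(x)=m^{1/2}\{E[\bar\phi\mid X_1=x]-p\}.$$

Then $|g|\le m^{1/2}$ and $Eg^2\le\operatorname{Var}\bar\phi\le\min(p,1/4)$. If $W$ is the average of $\phi$ over all ordered $m$-tuples of distinct indices from a sample of size $Km$, then

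$$K^{1/2}(W-p)=(Km)^{-1/2}\sum_{i\le Km}g(X_i)+\Delta,\qquad E\Delta^2\le \frac{\min(p,1/4)}{K}.\tag{3.1}$$

Here $\Delta$ is centered and uncorrelated with the sum. The bound holds because averaging multiplies the variance of the component of degree $k$ by $\binom mk/\binom{Km}k\le K^{-k}$.

A small standardized bias $x$ raises the error of a two-sided normal interval by only about $\alpha z_{1-\alpha/2}^2x^2/2$. The next lemma lets us remove the factor $\alpha$ by searching over subsamples.

**LEMMA 3.2.** *Let $F$ be an event of probability $q$ concerning $J$ i.i.d. variables. Suppose its conditional probability given any one of them is at most $A$, where $0<A\le1/3$. Let $K\ge2/A$ be an integer. Then, among $KJ$ such variables, $F$ occurs for some ordered $J$-tuple of distinct indices with probability at least*
$$\min\{A^3,\ Kq/(9A)\}.$$

PROOF. We may assume $0<q\le A^3$. Let $g$ be the projection of $1_F$. Put $V=J^{-1/2}\sum_{i\le J}g(X_i)$ and $v=EV^2$, so that $v=E[1_FV]$ and $v\le q$. The summands of $V$ are at most $A$. By the inequality of Bennett (1962),

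$$\Pr\{V>y\}\le\Big(\frac{ev}{Ay}\Big)^{y/A}\le\Big(\frac v{A^2}\Big)^{y/A}\qquad(y\ge3A).$$

Since $v/A^2\le1/3$, integration gives $E(V-3A)_+\le v^3/A^5\le Aq$. Hence

$$v=E[1_FV]\le3Aq+E(V-3A)_+\le4Aq.$$

By (3.1), the average $W$ of $1_F$ satisfies $EW^2\le q^2+v/K+q/K^2\le q^2+9Aq/(2K)$. Therefore

$$\Pr\{W>0\}\ge q^2/EW^2\ge\min\{1/2,\ Kq/(9A)\}.\qquad\square$$

PROOF OF THEOREM 2.2(ii). By reflection, it suffices to bound $\kappa(\theta)$. Of efficiency, we use only the expansion of the midpoint and the upper bound on the length.

Put $z=z_{1-\alpha/2}>1$ and $K=\lceil1/\alpha\rceil$. Fix $R$, and fix $\varepsilon\in(0,\sigma_+]$ so small that

$$w=\frac{z^2\varepsilon}{30\sigma_+}\le8\alpha^3.$$

For an integer $J$, let $\ell=\lceil\varepsilon^2/(KJ\delta^2)\rceil$, $n=KJ\ell$ and $\eta=J^{-1/8}$. In this proof, $o(1)$ refers to the limit $\delta\to0$ followed by $J\to\infty$. It is uniform in $t$ and in the laws concerned.

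*The test.* Take $KJ+1$ groups of $\ell$ observations. Let $T_0,\dots,T_{KJ}$ be the midpoints of the intervals $I_\ell$ computed from them, with value 0 for an empty or unbounded interval. For $i\ge1$, let $Y_i$ be the point of $[T_0-J^{1/8}\ell^{-1/2},\,T_0+J^{1/8}\ell^{-1/2}]$ nearest to $T_i$. Let $\bar Y$ and $s^2/\ell$ be the empirical mean and variance of the $Y_i$.

Let $\mathcal E$ be the event that both of the following hold:

- $s\ge\sigma_-/2$.
- For every ordered $J$-tuple of distinct groups among $1,\dots,KJ$, the interval $I_{J\ell}$ computed from their combined data lies entirely within $(z+\eta)s/(J\ell)^{1/2}$ of the average of their $Y_i$.

Define

$$\phi=1_{\mathcal E}\,\big(1-w+w\,1\{\bar Y>t\}\big).$$

*Local laws.* Fix $J$ and let $\delta\to0$, with $\|h\|\le R\delta$. By Lemma 3.1, the variables $\ell^{1/2}(T_i-\theta_h)/\sigma(P)$ converge under $P_h$ to independent standard normals. For each of the finitely many tuples, $I_{J\ell}$ lies within $(z\sigma(P)+o_{P_h}(1))/(J\ell)^{1/2}$ of the average of its $T_i$.

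Now let $J\to\infty$. With probability tending to one, $Y_i=T_i$ for all $i\ge1$. Also $s/\sigma(P)-1$ is of order $J^{-1/2}=o(\eta)$. Thus $\mathcal E$ has probability $1-o(1)$, and

$$E_{P_h}\phi=1-w+w\,\Phi\big(n^{1/2}(\theta_h-t)/\sigma(P)\big)+o(1).\tag{3.2}$$

*Laws in the model.* Let $\theta(G)\le t$, and condition throughout on $T_0$. The $Y_i$ are i.i.d., say with mean $\mu$ and variance $\tau^2/\ell$. Since $\ell^{1/2}|Y_i-\mu|\le2J^{1/8}$, we have $E|s^2-\tau^2|=O(J^{-1/4})$.

If $\tau<\sigma_-/4$, then $E_G\phi\le\Pr_G(\mathcal E)=o(1)$. Assume therefore that $\tau\ge\sigma_-/4$. Then

$$\Pr\nolimits_G\{(z+\eta)s\le(z+2\eta)\tau\}=1-o(1).\tag{3.3}$$

Put $b=n^{1/2}(\mu-\theta(G))/\tau$ and $x=|b|/K^{1/2}$. The Berry–Esseen theorem gives $\Pr_G\{\bar Y>t\}\le\Phi(b)+o(1)$.

For a given tuple, let $D$ be the event that the average of its $Y_i$ differs from $\theta(G)$ by more than $(z+2\eta)\tau/(J\ell)^{1/2}$. By the same theorem, $D$ has probability $\pi(x)+o(1)$, where

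$$\pi(x)=\Phi(x-z)+\Phi(-x-z)=\alpha+2\Phi'(z)\int_0^xe^{-y^2/2}\sinh(zy)\,dy.\tag{3.4}$$

This remains true given any one group, because a single group contributes $O(J^{-3/8})$ to the standardized sum.

Let $F=D\cap\{\theta(G)\in I_{J\ell}\}$. The interval is conservative and independent of $T_0$, so $F$ has probability at least $\pi(x)-\alpha-o(1)$. On the event in (3.3), an occurrence of $F$ for any tuple makes $\mathcal E$ fail.

If $\pi(x)\le3\alpha/2$, apply Lemma 3.2 to the groups, with $A=2\alpha$. Otherwise $F$ itself has probability at least $\alpha/2-o(1)$, and $\alpha/2>8\alpha^3$. In both cases,

$$\Pr\nolimits_G(\mathcal E^c)\ge\min\Big\{8\alpha^3,\ \frac{K(\pi(x)-\alpha)}{18\alpha}\Big\}-o(1).$$

From (3.4), $\sinh u\ge u$ and $\alpha\le2\Phi'(z)/z$, we obtain

$$\pi(x)-\alpha\ge\alpha z^2(1-e^{-x^2/2})\ge\alpha z^2\min(x^2,1)/3.$$

Since $Kz^2/54\ge8\alpha^3$, it follows that $\Pr_G(\mathcal E^c)\ge\min\{8\alpha^3,z^2b^2/54\}-o(1)$. Consequently,

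$$\begin{aligned}
E_G\phi&\le(1-w)\Pr\nolimits_G(\mathcal E)+w\Phi(b)+o(1)\\
&\le1-\frac w2+w\min\Big\{\frac{2|b|}5,\frac12\Big\}-\frac12\min\Big\{8\alpha^3,\frac{z^2b^2}{54}\Big\}+o(1)\\
&\le1-\frac w2+\frac{5w^2}{z^2}+o(1).
\end{aligned}$$

The last step uses $w\le8\alpha^3$ if the second minimum equals $8\alpha^3$, and maximizes a quadratic in $|b|$ otherwise. The bound does not involve $T_0$, so it holds unconditionally.

*The advantage.* By (3.2), the local laws in the null obey the same bound, and the power is at least $1-w/2+w\varepsilon/(3\sigma_+)-o(1)$. The advantage is thus at least

$$\frac{w\varepsilon}{3\sigma_+}-\frac{5w^2}{z^2}-o(1)=\frac{z^2\varepsilon^2}{180\sigma_+^2}-o(1).$$

The order of the test is $(KJ+1)\ell=(\varepsilon^2+o(1))/\delta^2$. This proves (2.3). □

## 4. An efficient construction.

We average a weak test over subsamples, as in the subagging of Bühlmann and Yu (2002). By (3.1), the average is nearly a sum of i.i.d. terms $g(X_i)$, and it can be calibrated uniformly over all laws. We then show that $g$ must be nearly proportional to $\psi_P$. Otherwise, a perturbation in the remaining direction would violate the size of the test. This step is a quantitative relative of the uniqueness of influence functions in nonparametric models; see Newey (1994).

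Given a test $\phi$ of order $m$, take $j$ disjoint blocks of $Km$ observations. Let $W_1,\dots,W_j$ be the averages in (3.1) for these blocks. Write $\bar W$ for their mean and $S^2=j^{-1}\sum_b(W_b-\bar W)^2$.

**LEMMA 4.1.** *For each $\alpha\in(0,1)$ there are positive numbers $\eta_j\to0$ such that, for all large $j$,*
$$\Pr\nolimits_G\big\{j^{1/2}(\bar W-E_G\phi)>(z_{1-\alpha}+\eta_j)S+j/K\big\}\le\alpha$$
*for every law $G$ and all $m$, $K$ and $\phi$.*

PROOF. It suffices to prove this with any fixed $\eta>0$ in place of $\eta_j$. Suppose it fails along a sequence with $j\to\infty$. By (3.1), $V_b=K(W_b-E_G\phi)$ is a sum of centered i.i.d. terms bounded by 1, plus a remainder with second moment at most $1/4$. Let $v^2=EV_b^2$, and pass to a subsequence on which $v$ is bounded or tends to infinity.

If $v$ is bounded, then $j^{1/2}\bar V$ and $KS$ are bounded in probability. The probability in question then tends to zero.

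If $v\to\infty$, then $V_b/v$ is asymptotically standard normal. Its second moment is 1, so its square is uniformly integrable. Hence $j^{1/2}\bar V/v$ is asymptotically standard normal and $KS/v\to1$ in probability. The upper limit of the probability is then at most $1-\Phi(z_{1-\alpha}+\eta)<\alpha$. Either case is a contradiction. □

**LEMMA 4.2.** *Let $\phi$ have order $m$, with mean $p$ and projection $g$ under $P$. If $m\|h\|^2\le1$, then*
$$\big|E_{P_h}\phi-p-m^{1/2}\langle g,h\rangle\big|\le m\|h\|^2/2.$$

PROOF. Write $\prod_{i\le m}(1+h(X_i))=1+\sum_ih(X_i)+V$. Under $P$, the variable $V$ is centered and

$$EV^2=(1+\|h\|^2)^m-1-m\|h\|^2\le m^2\|h\|^4.$$

The difference to be bounded is the covariance of $\phi$ and $V$, and $\operatorname{Var}\phi\le1/4$. □

**PROPOSITION 4.1.** *Suppose $\kappa(\theta)=\infty$ and $\alpha\in(0,1)$. For every $n$ and $t$ there is a nonrandomized level $\alpha$ test of $\{G\in\mathbf P:\theta(G)\le t\}$, based on $n$ observations, with the following property. If $P\in\mathbf Q$ and $t$ vary with $n$ so that*
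$$x=n^{1/2}(t-\theta(P))/\sigma(P)$$
*stays bounded, then the test equals $1\{Z_n>x+z_{1-\alpha}\}$ with $P$-probability tending to one.*

PROOF. Let $\delta=1/(jn^{1/2})$. Choose $j=j_n\to\infty$, with $j\le\log n$, so slowly that $\rho_{j^3}(\delta)>j^4\delta^2$ for all large $n$. For each $t$, choose a test $\phi$, of some order $m$ and size $\gamma$, with advantage at least

$$j^4m\delta^2=j^2\lambda^2,\qquad\text{where }\lambda=(m/n)^{1/2}.$$

An advantage is at most 1, so $\lambda\le1/j$. Thus $K=\lfloor n/(jm)\rfloor\ge j$ and $jKm/n\to1$. Reject when

$$j^{1/2}(\bar W-\gamma)>(z_{1-\alpha}+\eta_j)S+j/K.\tag{4.1}$$

By Lemma 4.1, this has level $\alpha$ for all $t$ once $n$ is large. For smaller $n$, never reject.

Now let $P$ and $t$ vary as stated. Write $\sigma=\sigma(P)$ and $u=\psi_P/\sigma$. Truncate $u$ at $\pm n^{1/4}$, center it and rescale it. By (A), this yields centered functions $u_n$ with

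$$\langle u,u_n\rangle=1,\qquad\|u_n-u\|\to0,\qquad\sup|u_n|=O(n^{1/4}).$$

Let $p$ and $g$ be the mean and projection of $\phi$ under $P$. Put $r=\|g\|$ and $c=\langle g,u_n\rangle$.

*Step 1: the norm of $g$.* Take $h=n^{-1/2}yu_n$. The linearized value is $t$ when $y=x$, and $t+\delta$ when $y=x+1/(j\sigma)$. In both cases $\sup|h|\to0$ and $\|h\|=O(j\delta)$. For large $n$, the first law is therefore in the null and the second in the alternative. Lemma 4.2 gives

$$p+\lambda xc-O(\lambda^2)\ \le\ \gamma\ \le\ p+\lambda xc+\frac{\lambda c}{j\sigma}-j^2\lambda^2+O(\lambda^2).$$

Comparing the two ends shows that $c\ge(1-o(1))\sigma j^3\lambda$. Since $|c|\le r\|u_n\|$, we obtain for large $n$

$$r\ge\sigma_-j^3\lambda/2,\qquad\gamma-p=\lambda xc+o(\lambda r).\tag{4.2}$$

*Step 2: the direction of $g$.* Fix $\eta\in(0,1)$ and take

$$h=jn^{-1/2}\{g/r-(1+\eta)u_n\}.$$

Because $|g|\le m^{1/2}$, (4.2) gives $\sup|h|\le j\lambda/r+O(jn^{-1/4})\to0$. Also $\|h\|=O(j^2\delta)$, and $m^{1/2}\|h\|=O(j\lambda)\to0$ by (4.2) and $r\le1/2$. Finally,

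$$\theta_h\le\theta(P)-\sigma\eta jn^{-1/2}\le t$$

for large $n$. So $P_h$ belongs to the null, and Lemma 4.2 yields

$$\gamma\ge p+j\lambda\{r-(1+\eta)c\}-O(j^2\lambda^2).$$

Subtract $p$, divide by $j\lambda r$ and use (4.2). The result is $1-(1+\eta)c/r\le O(1/j)$. As $\eta$ is arbitrary, $c/r\to1$. Hence

$$\|g/r-u\|\to0,\qquad\gamma-p=\lambda r(x+o(1)).\tag{4.3}$$

*Step 3: the statistic.* By (4.2), $Kr^2$ is at least a constant multiple of $j^5$. From (3.1) and (4.3),

$$K^{1/2}(W_b-p)/r=Z^{(b)}+\xi_b.$$

Here $Z^{(b)}$ is the standardized sum of $u$ over block $b$, and the $\xi_b$ are centered and i.i.d. with $E\xi_b^2\to0$. The block length tends to infinity, so $Z^{(b)}$ is asymptotically standard normal and has uniformly integrable square. It follows that

$$(jK)^{1/2}(\bar W-p)/r=Z_n+o_P(1),\qquad K^{1/2}S/r=1+o_P(1).$$

Moreover, $(jK)^{1/2}\lambda\to1$ and $j/(rK^{1/2})\to0$. After multiplication by $K^{1/2}/r$, the rule (4.1) becomes $Z_n-x>z_{1-\alpha}+o_P(1)$. Since $Z_n$ has a continuous limit law, the assertion follows. □

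These tests need not be nested in $t$, and nothing has been shown about distant values of $t$. We remove distant values by testing at a sequence of scales. This is a familiar device; compare the search estimators of Donoho and Liu (1991).

**PROPOSITION 4.2.** *Suppose $\kappa(\theta)=\infty$ and $\beta\in(0,1)$. There are a constant $M$ and statistics $L_n^0$ such that, for all large $n$,*
$$\sup_{G\in\mathbf P}\Pr\nolimits_G\{L^0_n>\theta(G)\}\le\beta,\qquad\sup_{P\in\mathbf Q}\Pr\nolimits_P\{L_n^0<\theta(P)-Mn^{-1/2}\}\le\beta.$$

PROOF. Apply Proposition 4.1 at level $1/4$. Choose $C$ with $\Phi(C/(2\sigma_+)-z_{3/4})>3/4$. For all large $k$, the test of $\theta\le s$ on $k$ observations rejects with probability at least $3/4$ whenever $P\in\mathbf Q$ and $k^{1/2}(\theta(P)-s)\in[C/2,4C]$.

Choose an integer $J$ with $\sum_{i\ge0}\exp(-4^iJ/8)\le\beta/4$. Put $\delta_*=n^{-1/8}$ and $\delta_i=2^iC(J/n)^{1/2}$. For each $i\ge0$ with $\delta_i\le\delta_*$, test $\theta\le s$ by majority vote over $4^iJ$ disjoint blocks of size $\lfloor C^2/\delta_i^2\rfloor$. By Hoeffding's inequality, the vote errs with probability at most $\exp(-4^iJ/8)$ when $\theta(G)\le s$. For large $n$, the same bound holds when $P\in\mathbf Q$ and $\theta(P)-s\in[\delta_i,4\delta_i]$.

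We also need a coarse test. For large $n$, $\rho_1(\delta_*)>\delta_*^2$. Hence for each $s$ there is a test at separation $\delta_*$, of some order $m\le n^{1/4}$, with advantage at least $m\delta_*^2$. Average it over $\lfloor n/m\rfloor$ disjoint blocks, and reject if the average exceeds its size by more than $m\delta_*^2/2$. Both error probabilities are at most $\exp(-n^{1/2}/4)$.

Let $t_0=\inf_{\mathbf Q}\theta-1$. Discard a real number $t$ in either of two cases:

- For some $i$, the vote rejects at the least multiple of $\delta_i$ that is at least $t$.
- The coarse test rejects at the least multiple of $\delta_*$ that is at least $\max(t,t_0)$.

Let $L_n^0$ be the infimum of the values not discarded. It is measurable, since the rule is constant on each of countably many fixed intervals. Under $G$, the value $\theta(G)$ is discarded with probability at most $\beta/4+\exp(-n^{1/2}/4)$. This proves the first bound.

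Under $P\in\mathbf Q$, the values with $\theta(P)-t\in[2\delta_i,4\delta_i)$ involve at most three votes at scale $i$. The values with $\theta(P)-t\ge2\delta_*$ involve $O(n^{1/8})$ coarse tests. These ranges cover all $t\le\theta(P)-2\delta_0$. All such $t$ are therefore discarded, except with probability $3\beta/4+o(1)$. Take $M=2CJ^{1/2}$. □

PROOF OF SUFFICIENCY IN THEOREM 2.1 AND OF THEOREM 2.2(i). Fix $\beta\in(0,\alpha)$. Use the level $\alpha-\beta$ tests of Proposition 4.1 on the grid of multiples of $\beta n^{-1/2}$. Define

$$L_{n,\beta}=\inf\big\{\text{accepted grid points } t\ge L_n^0-\beta^{-1}n^{-1/2}\big\}-\beta n^{-1/2}.$$

If $L_n^0\le\theta(G)$ and the first grid point at or above $\theta(G)$ is accepted, then $L_{n,\beta}\le\theta(G)$. So, for large $n$, the coverage is at least $1-\alpha$ throughout $\mathbf P$.

Under $P\in\mathbf Q$, we have $\theta(P)-Mn^{-1/2}\le L_n^0\le\theta(P)$ with probability at least $1-2\beta$. There are boundedly many grid points within $(M+\beta^{-1})n^{-1/2}$ of $\theta(P)$. With probability tending to one, uniformly on $\mathbf Q$, each of them is accepted exactly when

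$$n^{1/2}(t-\theta(P))\ge\zeta,\qquad\text{where }\zeta=\sigma(P)(Z_n-z_{1-\alpha+\beta}).$$

If these events occur and $|\zeta|\le\beta^{-1}-\beta$, then $|n^{1/2}(L_{n,\beta}-\theta(P))-\zeta|\le\beta$. Thus, for every $\eta>0$,

$$\lim_{\beta\to0}\limsup_{n\to\infty}\sup_{P\in\mathbf Q}\Pr\nolimits_P\big\{|n^{1/2}(L_{n,\beta}-\theta(P))-\sigma(P)(Z_n-z_{1-\alpha})|>\eta\big\}=0.$$

Let $\beta_n\to0$ slowly enough, and set $L_n=L_{n,\beta_n}$, with $L_n=-\infty$ for the first few $n$. This bound is conservative and satisfies (2.1). Applying the result to $\theta$ and $-\theta$, each with error $\alpha/2$, proves Theorem 2.2(i). □

## 5. Some examples.

The criterion can be verified with an estimator that has no limit distribution, or is not even consistent.

**COROLLARY 5.1.** *Assume* (A) *and* (N). *Suppose estimators $T_n$ satisfy one of the following conditions.*

(a) *They take values in a fixed bounded interval, and their bias is $o(n^{-1})$ uniformly on $\mathbf P$.*

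(b) *Their bias is $o(n^{-1/2})$ uniformly on $\mathbf P$, and $n(T_n-\theta(G))^2$ is uniformly integrable over $G\in\mathbf P$ and all large $n$.*

*Then conservative intervals that are efficient on $\mathbf Q$ exist at every level.*

PROOF. We use the form of the criterion in Remark 2.2. The hypotheses are the same for $-\theta$. Fix $\eta>0$.

In case (a), let $M$ be the length of the interval. Take $m=\lceil\eta/\delta\rceil$ and rescale $T_m$ to $[0,1]$. The advantage is at least $(\delta-o(\delta))/M$, so $\kappa(\theta)\ge1/(M\eta)$.

In case (b), take $m=\lceil\varepsilon^2/\delta^2\rceil$ and $y=\eta/\varepsilon$. Let $\phi$ be $1/2+m^{1/2}(T_m-t)/(2y)$, clipped to $[0,1]$. Put $V=m^{1/2}(T_m-\theta(G))$. Clipping $V$ or $V+\varepsilon$ to $[-y,y]$ changes its mean by $o(1/y)=o(\varepsilon)$ as $\varepsilon\to0$, uniformly in $G$ and large $m$. By monotonicity, the lower limit of the advantage as $\delta\to0$ is at least $(\varepsilon-o(\varepsilon))/(2y)$. Hence $\kappa(\theta)\ge1/(2\eta)$.

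In both cases, let $\eta\to0$. □

The bounded mean is the case $T_n=X_1$ of (a). With Remark 2.3, this recovers the existence result of Romano and Wolf at all nondegenerate laws.

For linear problems, Donoho and Liu obtain rates from the Hellinger modulus of continuity. Efficiency depends instead on the total variation modulus.

**COROLLARY 5.2.** *Let $\mathbf Q=\{P\}$ satisfy* (A). *If conservative efficient intervals exist at every level, then*
$$\theta(G)-\theta(P)=o\big(d(G,P)^{1/2}\big)\qquad\text{as }d(G,P)\to0,\ G\in\mathbf P.\tag{5.1}$$
*The converse holds if $\mathbf P$ is convex and dominated, $\theta$ is affine and* (N) *holds.*

PROOF. A test of order $m$ has advantage at most $m\,d(G,P)$ between $G$ and $P$. Failure of (5.1) therefore makes $\kappa$ finite.

For the converse, both hypotheses in Remark 2.2 are convex. By Remark 2.1 with $m=1$, it suffices to show that their distance, divided by $\delta^2$, tends to infinity uniformly in $t$. Let $G$ be in the null and $P_h$ in the alternative, and put $G'=(G+P_{-h})/2$. Then $\theta(G')\le\theta(P)-\delta/2$ and $d(G',P)=d(G,P_h)/2$. Now apply (5.1). The argument for $-\theta$ is identical. □

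For instance, consider the mean over $\{G:E_GX^2\le1\}$, at a nondegenerate $P$ with $E_PX^2=s<1$. Moving mass $p$ to the point $((1-s)/p)^{1/2}$ violates (5.1). Efficiency is thus impossible at high levels, although Chebyshev's inequality gives length of order $n^{-1/2}$.

EXAMPLE 5.1 (The order in (2.3) is sharp). Let $\mathbf P$ contain all laws on $\{0,1,2\}$, and let $\theta(G)=G\{1\}+c\,G\{2\}^{1/2}$ with $c>0$. Let $\mathbf Q$ consist of the uniform law on $\{0,1\}$, with $\psi_P(x)=x-1/2$ and $\sigma=1/2$. Moving a small mass to the point 2 shows that $\kappa\le c^{-2}$.

Let $\alpha\le1/6$ and $2cz_{1-\alpha/2}<1$. Choose $z>z_{1-\alpha/2}$ with $2cz\le1$, and put $\alpha'=2\Phi(-z)<\alpha$. Report $\bar X_n\pm z/(2n^{1/2})$ if no 2 occurs and $|\bar X_n-1/2|\le n^{-1/4}$. Otherwise report the whole line.

Along any sequence of laws with $nG\{2\}\to\infty$, the error probability tends to zero. If $nG\{2\}\to v<\infty$, its upper limit is at most $e^{-v}\pi(2cv^{1/2})$, where $\pi$ is given by (3.4) for this $z$ and $\alpha'$. Since $z\ge1$, we have $\Phi'(z)/z\le\alpha'$, and so

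$$\pi(x)\le\alpha'(2\cosh zx-1)\le\alpha'e^{z^2x^2}.$$

The upper limit is therefore at most $\alpha'$. Let $z$ decrease slowly to $z_{1-\alpha/2}$, and report the whole line for small $n$. The resulting interval is conservative and efficient.

Here $c^{-2}$ can be arbitrarily close to $z_{1-\alpha/2}^2/\sigma^2$. So only the numerical constant in (2.3) can be improved. By Theorem 2.1, no efficient interval in this example can keep each tail error at most $\alpha/2$.

EXAMPLE 5.2 (Mixtures are needed). Let $\mathbf P$ consist of the densities on $[0,1]$ with $|f(x)-f(y)|\le|x-y|^{1/4}$, and let $\theta=\int f^2$. This is the boundary case in Bickel and Ritov (1988). The densities are uniformly bounded, so $\theta$ is Lipschitz for $d$ and (5.1) holds.

Let $\mathbf Q$ consist of one positive, nonconstant Lipschitz density $f$ whose Hölder constant is below 1, with $\psi_P=2(f-\theta)$. We use the standard perturbation; see Birgé and Massart (1995). Take a small, smooth, nonzero $b$, supported in $(0,1)$ and with integral zero. Put $b_k(x)=N^{-1/4}b(Nx-k)$ for $0\le k<N$. For large $N$, each density $f+\sum_k\pm b_k$ lies in $\mathbf P$ and raises $\theta$ by

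$$N^{-1/2}\int b^2+O(N^{-5/4}).$$

With independent fair signs, the likelihood ratio of the mixture for $m$ observations has second moment at most

$$\prod_k\cosh\Big(m\int b_k^2/f\Big)\le\exp(Cm^2/N^2).$$

Every test of order $m$ therefore has advantage $O(m/N)$, at a separation of order $N^{-1/2}$. Hence $\kappa(-\theta)<\infty$, and no conservative interval of sufficiently high level is efficient at $f$. Condition (5.1) cannot replace the criterion in general.

## 6. Conclusions and further questions.

Under (A), one testing condition in each direction decides whether finite sample validity is compatible, at all levels, with efficiency on a given set of laws. When it holds, very weak tests can be converted into efficient intervals. When it fails, no conservative interval of high level is efficient on that set.

The results leave three matters open. First, the construction starts from tests that may be hard to compute and lets several tuning constants diverge slowly. It is not offered as a practical procedure.

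Second, efficiency that is only pointwise over an infinite set of laws is not completely characterized. The criterion at each single law is necessary and the condition of Remark 2.3 is sufficient, but we have not closed the gap between them.

Third, when $\kappa$ is finite and efficiency fails, we do not determine the shortest attainable length.

## APPENDIX

PROOF OF PROPOSITION 2.1. We use the method of Blyth (1951). Let $P\in\mathbf Q$ vary with $n$, and write $z=z_{1-\alpha/2}$. Let $T_n$ be the midpoint minus $\theta(P)$, multiplied by $n^{1/2}/\sigma(P)$. Every subsequence has a further subsequence along which $(T_n,Z_n)$ converges in law to some $(T,Z)$, where $Z$ is standard normal and $T$ may be infinite. It suffices to show that $T=Z$ almost surely.

For real $y$, take $h=yn^{-1/2}u_n$, with $u_n$ as in Proposition 4.1. The log likelihood ratio of $P_h$ to $P$ is $yZ_n-y^2/2+o_P(1)$. By (N), $P_h\in\mathbf P$ for large $n$, and $\theta(P_h)=\theta(P)+n^{-1/2}\sigma(P)(y+o(1))$. The bound on the length persists under $P_h$ by Lemma 3.1. Coverage and Le Cam's third lemma thus give

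$$E\big[e^{yZ-y^2/2}\,1\{|T-y|\le z\}\big]\ge1-\alpha.$$

Integrate over $y$ with respect to $N(0,v)$. Put

$$a=\frac v{1+v},\qquad \Lambda=(1+v)^{-1/2}e^{aZ^2/2},\qquad c_a(x)=\Pr\{|N(0,a)-x|\le z\},$$

with $c_a(\pm\infty)=0$. We obtain $E[\Lambda c_a(T-aZ)]\ge1-\alpha$, while $E\Lambda=1$.

The function $c_a$ has its unique maximum at zero, and $c_a(0)=1-\alpha+O(1/v)$. Since $\Lambda\ge(1+v)^{-1/2}$,

$$E[c_a(0)-c_a(T-aZ)]=O(v^{-1/2}).$$

Letting $v\to\infty$ gives $c_1(T-Z)=c_1(0)$ almost surely, so $T=Z$. The proof of Theorem 2.2(ii) used only this expansion and the bound on the length, and the last assertion follows. □
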